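# Markovian Membership Queries for Non-Markovian Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Active grammatical inference learns a non-Markovian reward by having an agent produce chosen traces. Deciding whether a Markovian deterministic policy can produce a given trace is known to be NP-complete. Once the policy may randomize, every observable trace becomes possible, and we ask how likely it can be made. We show that if a trace of length $n$ can be produced almost surely with memory, then the supremum of its probability under Markovian policies is at least $2^{-n(n-1)}$, whatever the number of states and the transition probabilities. For deterministic environments, the worst case is $2^{-(1/2+o(1))n^2}$. A polynomial-time algorithm attains this bound, and exceeding $4^{-\lfloor n^2/4\rfloor}$ is NP-hard even when probability 1 is possible. Finally, if each of $k$ labels can always be forced to appear next, then a single Markovian policy serves all queries at a rate arbitrarily close to $2^{1-k}$ per letter. This rate is optimal.

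## Introduction

Many objectives in planning and reinforcement learning (RL) depend on the order in which events occur. An unknown objective of this kind can be learned as an automaton using $L^*$ (Angluin 1987). Each membership query then becomes a control problem, since the agent must produce a trace in order to observe its reward. Topper et al. (2022) showed that graph search solves this problem for a planner, whereas it is **NP-complete** for positional policies, which are both Markovian and deterministic.

What happens if only the second restriction is dropped? Feasibility becomes trivial, because the uniformly random policy can produce every observable trace. However, it may need a number of attempts exponential in the number of states. It is not clear that a better Markovian policy exists, since different parts of one query may call for conflicting actions at arbitrarily many shared states.

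In this paper, we prove that for traces which can be produced almost surely, the worst-case success probability is $2^{-\Theta(n^2)}$, where $n$ is the length of the trace. The size of the environment plays no role. The same argument gives the optimal rate for one policy shared by all queries. As a second contribution, we identify the constant in the exponent as $1/2$ for deterministic environments and show that it is also the threshold of polynomial-time approximation.

## Related Work

Gaon and Brafman (2020) handle a membership query by trying it a bounded number of times. Xu et al. (2021) learn a separate policy for it, and Rens and Raskin (2020) answer it by planning. The closest result to ours is that of Topper et al. (2022), whose reduction from disjoint paths we amplify into an optimal hardness gap.

A Markovian policy for a query is a memoryless controller from which progress through the query is hidden. Randomization is known to help such controllers (Singh, Jaakkola, and Jordan 1994). In general partially observable processes, optimizing them is NP-hard (Vlassis, Littman, and Barber 2012), as is deciding whether they can reach a goal with probability arbitrarily close to 1 (Asadi et al. 2024). These results give no lower bound on the success probability. From a single initial state, a Markovian policy can reach each of $k$ almost surely reachable absorbing targets with probability at least $1/k$ (Etessami et al. 2008). A query requires one policy to work from many states, and we show that the right constant is then $2^{1-k}$.

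Coppersmith and Elkin (2006) showed that $n$ consistently chosen shortest paths branch only $O(n^2)$ times. Their idea readily gives a bound of $2^{-O(n^2)}$ when the environment is deterministic and has no unlabeled cycles, and it is the starting point of our algorithm. Rerouting one path along others is also central to work on reachability preservers (Abboud and Bodwin 2018; Bodwin, Hoppenworth, and Trabelsi 2023). We know of no earlier environment-independent bound for stochastic dynamics, nor of a determination of the constant in the deterministic case.

## Preliminaries

We use the model of Topper et al. (2022). All logarithms are to base 2.

**Definition 1** (Non-Markovian Reward Decision Process). *An NMRDP $M=(X,x_0,A,P,\mathsf{AP},L,R)$ has a finite state set $X$, an initial state $x_0$, finite nonempty action sets $A(x)$, transition probabilities $P(x,a,x')$, a labeling $L:X\to 2^{\mathsf{AP}}\cup\{\varepsilon\}$, and a reward $R:X^*\to\{0,1\}$. It is deterministic if $P$ takes only the values 0 and 1.*

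A state $x$ is *labeled* if $L(x)$ is not the empty string $\varepsilon$. A run $x_0,x_1,\ldots$ *produces* a trace $w$ if $w$ is a prefix of $L(x_1)L(x_2)\cdots$. We omit the initial label, which no policy can affect. A policy is *Markovian* if it draws its action from a distribution that depends only on the current state. In particular, it has no clock.

**Definition 2** (Markovian Value). *The value $\mathrm{val}(M,w)$ is the supremum, over Markovian policies, of the probability of producing $w$ from $x_0$. The trace $w$ is enforceable from $x$ if some policy, with any amount of memory, produces it almost surely from $x$. By default, $x=x_0$.*

In a deterministic NMRDP, every trace produced by some run is enforceable. To study values, we cut runs at labeled states and then collapse end components, following de Alfaro (1997).

**Definition 3** (Segment Process). *The segment process of $M$ is obtained by adding a terminal copy $\hat y$ of each labeled state $y$ and redirecting every transition into $y$ to $\hat y$.*

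The two processes have the same Markovian policies. Reaching $\hat y$ in the segment process means that $y$ is the next labeled state in $M$.

**Definition 4** (Quotient). *An action is internal to a set $E$ if all its successors lie in $E$. An end component of the segment process is a nonempty set of non-terminal states, each having an internal action, that is strongly connected by internal actions. Maximal end components are disjoint. Let $[x]$ be the one containing $x$, or $\{x\}$ if there is none. The quotient $D$ has the classes $[x]$ as states. The actions of a class are its exits, that is, the pairs $(x,a)$ with $x$ in the class and $a$ not internal to it. A class without exits is terminal.*

**Lemma 1.** *The quotient has the following properties.*

*(a) Every Markovian policy of $D$ terminates almost surely. If $M$ is deterministic, then $D$ is a directed acyclic graph.*

*(b) Let $T$ be a set of terminal copies, and let $W$ be the set of states from which some policy reaches $T$ almost surely. For every $x\in W\setminus T$, the class $[x]$ has an exit whose successors all lie in $[W]=\{[x']:x'\in W\}$.*

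*(c) For every Markovian policy $\pi$ of $D$, there are Markovian policies $\pi_\eta$ of the segment process such that, for all $x$ and $\hat y$,*
$$\liminf_{\eta\to0}\ \Pr\nolimits_x^{\pi_\eta}(\text{reach }\hat y)\ \ge\ \Pr\nolimits_{[x]}^{\pi}(\text{reach }\hat y).$$

*Proof.* (a) The union of a recurrent set of non-terminal classes would be an end component. By maximality it would be a single class, and the exits played there would be internal, which is impossible. In the deterministic case, some positional policy would follow any simple cycle forever, so there is none.

(b) A policy that reaches $T$ almost surely from $x$ only plays actions whose successors lie in $W$, and it must play an exit of $[x]$.

(c) Outside end components, let $\pi_\eta$ agree with $\pi$. In end components without exits, let it act arbitrarily. In any other maximal end component, let $Q$ be the irreducible chain given by uniformly random internal actions, and let $\mu$ be its stationary distribution. At $x$, the policy $\pi_\eta$ plays each exit $(x,a)$ with probability $\eta\,\pi(x,a)/\mu(x)$ and otherwise follows $Q$.

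Fix an entry state, and let $N(x)$ be the expected number of visits to $x$ until an exit is played. Then $\|N\|_1\to\infty$ and $\|N-NQ\|_1\le 1+O(\eta)\|N\|_1$, so $N/\|N\|_1\to\mu$. The probability that $(x,a)$ is the first exit played is proportional to $N(x)\pi(x,a)/\mu(x)$, and hence tends to $\pi(x,a)$. Therefore the probability of each finite sequence of exits and classes tends to its probability under $\pi$. Summing over the sequences that end in $\hat y$ proves the claim. □

## Complexity

We first determine what a polynomial-time algorithm cannot achieve.

**Definition 5** (Markovian Membership Query (MMQ) Problem). *Given an NMRDP $M$ and an enforceable trace $w$, compute $\mathrm{val}(M,w)$.*

**Definition 6** (Two Disjoint Paths (2DP) Problem). *Given a directed graph $G$ and distinct vertices $s_1,t_1,s_2,t_2$, are there vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$?*

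The 2DP problem is **NP-complete** (Fortune, Hopcroft, and Wyllie 1980). We may assume that $s_i$ reaches $t_i$ and, after adding pendant vertices, that no edge enters $s_i$ or leaves $t_i$.

**Theorem 1.** *For every fixed $n\ge2$, it is **NP-hard** to distinguish MMQ instances with $|w|=n$ and value 1 from those with value at most $4^{-\lfloor n^2/4\rfloor}$. This holds for deterministic NMRDPs with two atomic propositions.*

*Proof.* Let $p=\lceil n/2\rceil$ and $q=\lfloor n/2\rfloor$, so that $pq=\lfloor n^2/4\rfloor$. Arrange unlabeled copies $G_{ij}$ of a 2DP instance in $p$ rows and $q$ columns. Join $t_1$ of $G_{ij}$ to $s_1$ of $G_{i,j+1}$, and $t_2$ of $G_{ij}$ to $s_2$ of $G_{i+1,j}$. Row $i$ starts at $s_1$ of $G_{i1}$, and its last $t_1$ leads to a new state $\rho_i$. Column $j$ starts at $s_2$ of $G_{1j}$, and its last $t_2$ leads to a new state $\kappa_j$.

The initial state is the start of row 1. For $i<p$, the state $\rho_i$ has label $\mathsf a$ and leads to the start of row $i+1$. The state $\rho_p$ has label $\mathsf b$ and leads to the start of column 1. For $j<q$, the state $\kappa_j$ has label $\mathsf c$ and leads to the start of column $j+1$. The state $\kappa_q$ has label $\mathsf d$ and leads to an unlabeled sink. Edges are deterministic actions, and sinks receive self-loops. Let
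$$w=\mathsf a^{p-1}\,\mathsf b\,\mathsf c^{q-1}\,\mathsf d .$$

Between labeled states, a run only moves right and down. In a run producing $w$, the first $p$ labeled states are therefore states $\rho_i$ with strictly increasing indices, so they are $\rho_1,\ldots,\rho_p$. Likewise, the next $q$ are $\kappa_1,\ldots,\kappa_q$. Thus $w$ is produced exactly when every row and then every column is crossed without turning. In particular, $w$ is enforceable.

Suppose that $G$ has disjoint paths. Following them in every copy is a positional policy that produces $w$, so the value is 1.

Suppose that $G$ has no disjoint paths, and fix a Markovian policy and one copy. Let $h_i(v)$ be the probability of leaving the copy through $t_i$ when starting from $v$. Put $\alpha=h_1(s_1)$ and $\beta=h_2(s_2)$. We claim that $\alpha+\beta\le1$. This also follows from an identity of Fomin (2001), but we argue directly.

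If $\alpha>0$, then some path from $s_1$ to $t_1$ stays within $\{h_1\ge\alpha\}$. Otherwise, every run from $s_1$ to $t_1$ would first meet the finite set $\{h_1<\alpha\}$, and stopping there would give $h_1(s_1)<\alpha$. In the same way, if $\beta>0$, then some path from $s_2$ to $t_2$ stays within $\{h_2\ge\beta\}$. Since $h_1+h_2\le1$, these paths would be disjoint if $\alpha+\beta>1$. This proves the claim.

Hence $\alpha\beta\le1/4$ in every copy. The probability of producing $w$ is the product of these $pq$ quantities, which is at most $4^{-pq}$. □

Taking $G$ to be two paths through one common vertex gives an unconditional example of value exactly $4^{-\lfloor n^2/4\rfloor}$, attained by fair coins.

## Methodology

We now construct good Markovian policies, beginning with arbitrary stochastic dynamics. The idea is to assign to each target a convex set of outcome distributions that give it enough weight. Chance moves preserve membership in such a set. We choose the sets so that conflicting actions can always be mixed to land in all the relevant sets at once.

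Let $\Delta$ be the set of probability vectors on $\{1,\ldots,k\}$, and write $h(U)=\sum_{i\in U}h_i$. For nonempty $S\subseteq\{1,\ldots,k\}$, define the compact convex set
$$C_S=\{h\in\Delta:\ h(U)\ge 2^{|U|-k}\text{ for all }U\supseteq S\},$$
and put $C_i=C_{\{i\}}$. The unit vector $e_i$ lies in $C_i$, and every $h\in C_i$ has $h_i\ge2^{1-k}$. The next lemma derives an intersection from convex unions, in the manner of Klee (1951).

**Lemma 2.** *If $y_i\in C_i$ for each $i\in S$, then some convex combination of the $y_i$ lies in $\bigcap_{i\in S}C_i$.*

*Proof.* We first show that $C_J=\bigcup_{i\in J}C_i$ for every nonempty $J$. The inclusion $\supseteq$ is immediate. Given $h\in C_J$, choose $i\in J$ with $h_i$ largest. For any $U\ni i$, put $r=|J\setminus U|$. Then
$$2^{|U|+r-k}\le h(U\cup J)\le h(U)+rh_i\le(1+r)\,h(U)\le2^r h(U),$$
so $h\in C_i$.

Let $F_i$ be the closed set of probability vectors $\theta$ on $S$ with $\sum_j\theta_jy_j\in C_i$. If $\theta$ has support $J$, then $\sum_j\theta_jy_j\in C_J$ by convexity. So every $\theta$ lies in some $F_i$ with $\theta_i>0$. By the lemma of Knaster, Kuratowski, and Mazurkiewicz (1929), closed sets with this property have a common point. □

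**Lemma 3.** *Let $T_1,\ldots,T_k$ be sets of terminal copies, possibly overlapping. Let $W_i$ be the set of states from which some policy reaches $T_i$ almost surely. For every $\delta>0$, there is one Markovian policy that, for all $i$ and all $x\in W_i$, reaches $T_i$ from $x$ with probability at least $(1-\delta)2^{1-k}$.*

*Proof.* By Lemma 1(c), it suffices to obtain probability $2^{1-k}$ in $D$. Let $V=\bigcup_i[W_i]$. For $v\in V$, put $S(v)=\{i:v\in[W_i]\}$ and $K_v=\bigcap_{i\in S(v)}C_i$. Lemma 2 with $y_i=e_i$ shows that $K_v$ contains a vector supported on $S(v)$. For each terminal $z\in V$, fix such a vector $g(z)$. Then $g_i(z)=0$ unless $z\in T_i$. For non-terminal $v\in V$ and $i\in S(v)$, Lemma 1(b) gives an action $a_i(v)$ whose successors lie in $[W_i]$.

Let $\mathcal K$ be the set of maps $h:V\to\Delta$ with $h(v)\in K_v$ for all $v$ and $h=g$ on terminals. It is nonempty, compact, and convex. For $h\in\mathcal K$, let $y_i(v,h)$ be the expectation of $h$ after playing $a_i(v)$. Since $h$ maps $[W_i]$ into $C_i$, we have $y_i(v,h)\in C_i$. Define
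$$\Psi(h)=\bigl\{h'\in\mathcal K:\ h'(v)\in\mathrm{conv}\{y_i(v,h):i\in S(v)\}\text{ for all non-terminal }v\in V\bigr\}.$$
The correspondence $\Psi$ has a closed graph and convex values, and these values are nonempty by Lemma 2. By the theorem of Kakutani (1941), there is an $h\in\Psi(h)$.

Write $h(v)=\sum_i\theta_i(v)\,y_i(v,h)$ as a convex combination, and let $\pi$ play $a_i(v)$ with probability $\theta_i(v)$. Under $\pi$, a run from $V$ stays in $V$ and terminates almost surely, and $h$ is a bounded martingale along it. If $z$ denotes its terminal class, then for $v\in[W_i]$,
$$\Pr\nolimits_v^\pi(\text{reach }T_i)\ \ge\ \mathbb E_v^\pi[g_i(z)]\ =\ h_i(v)\ \ge\ 2^{1-k}.\qquad\square$$

**Theorem 2.** *In every NMRDP, every enforceable trace $w$ of length $n$ satisfies $\mathrm{val}(M,w)\ge2^{-n(n-1)}$.*

*Proof.* Let $w=\ell_1\cdots\ell_n$. Let $T_i$ consist of the $\hat y$ such that $L(y)=\ell_i$ and $\ell_{i+1}\cdots\ell_n$ is enforceable from $y$. A policy enforcing $\ell_i\cdots\ell_n$ reaches $T_i$ almost surely. Hence $x_0\in W_1$, and $\hat y\in T_i$ implies $y\in W_{i+1}$ for $i<n$. By the Markov property, the policy of Lemma 3 with $k=n$ produces $w$ with probability at least $((1-\delta)2^{1-n})^n$. Let $\delta\to0$. □

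The equivalence query of Topper et al. (2022) tests all traces up to a given length. Under the following condition, one policy can serve them all.

**Definition 7** (Steerability). *An NMRDP is $k$-steerable if it uses $k$ labels other than $\varepsilon$, and each of them, as a trace of length one, is enforceable from $x_0$ and from every labeled state.*

**Theorem 3.** *For every $k$-steerable NMRDP and every $\delta\in(0,1)$, one Markovian policy produces every trace $w$ over the $k$ labels with probability at least $((1-\delta)2^{1-k})^{|w|}$.*

*Proof.* Apply Lemma 3, with $T_i$ the set of terminal copies of states carrying the $i$th label. □

For deterministic environments, we can halve the exponent in Theorem 2 and find the policy efficiently.

**Theorem 4.** *Given a deterministic NMRDP and an enforceable trace $w$ of length $n\ge2$, one can compute, in time polynomial in $n$ and the size of $M$, a Markovian policy that produces $w$ with probability at least $2^{-n^2/2-O(n^{3/2}\log n)}$. The implied constant is absolute.*

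To describe the algorithm, find a run producing $w$ by breadth-first search on $X\times\{0,\ldots,n\}$. Let $y_1,\ldots,y_n$ be its labeled states after $y_0=x_0$. In the acyclic graph $D$, each $s_i=[y_{i-1}]$ reaches the sink $t_i=\hat y_i$. A policy $\pi$ of $D$ gives each edge $e$ the *length* $\log(1/\pi(e))$. We seek a policy and paths $\gamma_i$ from $s_i$ to $t_i$ of small total length.

Given such paths, let $d_e$ count those using edge $e$, and let $d_v$ count those leaving vertex $v$. Their *empirical policy* takes $e$ at $v$ with probability $d_e/d_v$, and is uniform where $d_v=0$. Let $\Phi$ be the total length of the paths under this policy. By Gibbs' inequality, no policy gives them a smaller total length.

A *highway* is a path $H$ that follows some $\gamma_j$ up to a vertex and some $\gamma_l$ from that vertex on. Its *gain* is the sum, over all $\gamma_i$ meeting $H$, of the length of $\gamma_i$ between its first and last vertices on $H$. The policy $\pi^H$ agrees with $\pi$ off $H$. On $H$, it takes the next edge of $H$ with probability $1-1/n$ and otherwise follows $\pi$.

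**Algorithm 1: Markovian Membership Query**

```
Function QUERYPOLICY(D, s_1, t_1, ..., s_n, t_n):
  π ← uniform policy
  loop
    for 1 ≤ i ≤ n do
      // ties are broken by a fixed order on the edges
      γ_i ← lexicographically least shortest path from s_i to t_i
    π ← empirical policy of γ_1, ..., γ_n
    if some highway H has gain > n(5 + log n) then
      π ← π^H
    else
      return π
```

*Proof of Theorem 4.* Put $\lambda=\log n\ge1$.

*Weights.* Every subpath of a lexicographically least shortest path is itself one. So two of the $\gamma_i$ that visit both $v$ and $v'$ agree between them. In particular, $\gamma_i$ and $\gamma_j$ *separate*, meaning that they leave a common vertex by different edges, at most once. If they do so at $v=v_{ij}$ and $\gamma_i$ leaves by $e$, set
$$\omega_{ij}=\frac{\log d_v-\log d_e}{d_v-d_e}.$$
Otherwise, set $\omega_{ij}=0$. The length of an edge of $\gamma_i$ is the sum of $\omega_{ij}$ over the paths $\gamma_j$ that separate from $\gamma_i$ at its tail. Thus $\Phi=\sum_{i,j}\omega_{ij}$.

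A nonzero $\omega_{ij}$ is the slope of a chord of the logarithm, so concavity gives
$$\frac1{d_v}\le\omega_{ij}\le\frac{\log d_v}{d_v-1}\le\min\Bigl\{1,\frac{2\lambda}{d_v}\Bigr\}.$$
The symmetric weights $u_{ij}=(\omega_{ij}+\omega_{ji})/2$ therefore satisfy
$$0\le u_{ij}\le1,\qquad u_{ij}\le2\lambda\,\omega_{ij},\qquad \sum_{i,j}u_{ij}=\Phi\le n(n-1).\tag{1}$$

*Termination.* Each $\gamma_i$ has at most $n-1$ edges of positive length, so a highway $H$ has fewer than $2n$. Under $\pi^H$, its length is therefore at most $-2n\log(1-1/n)\le4$. Reroute every path that meets $H$ along $H$ between its first and last vertices on $H$. By acyclicity, these vertices occur on $H$ in the same order. Among the edges that such a path retains, only the one leaving its last vertex on $H$ changes length, and it grows by at most $\lambda$.

Under $\pi^H$, the resulting paths have total length at most $\Phi-\mathrm{gain}(H)+n(4+\lambda)$. This is less than $\Phi-n$ when the algorithm selects $H$. Recomputing shortest paths and the empirical policy cannot increase the total. By (1), there are at most $n$ iterations.

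*Counting triangles.* Consider the final paths, and let $\tau=\sum_{i,j,l}u_{ij}u_{jl}u_{il}$. Fix a topological order on $D$. Call a triple $(i,j,l)$ with a nonzero term *sorted* if $v_{ij}\le v_{jl}\le v_{il}$. Every triple with a nonzero term has a sorted permutation, so $\tau$ is at most six times the sum over sorted triples. The *span* of a sorted triple is the length of $\gamma_i$ from $v_{ij}$ to $v_{il}$.

First fix $j$ and $l$, and let $H$ follow $\gamma_j$ to $v_{jl}$ and then $\gamma_l$. For every sorted triple $(i,j,l)$, both $v_{ij}$ and $v_{il}$ lie on $H$. These spans thus sum to at most $\mathrm{gain}(H)\le n(5+\lambda)$, and at most $\sqrt n\,(5+\lambda)$ of them exceed $\sqrt n$. Sorted triples of span greater than $\sqrt n$ therefore contribute at most $n^{5/2}(5+\lambda)$ in total.

Next fix $i$ and $j$, and consider the sorted triples $(i,j,l)$ of span at most $\sqrt n$. Every edge of $\gamma_i$ has length at most $\lambda$, so the edges of $\gamma_i$ leaving the corresponding vertices $v_{il}$ have total length at most $\sqrt n+\lambda$. The corresponding $\omega_{il}$ sum to at most this amount. By (1), sorted triples of span at most $\sqrt n$ contribute at most $2\lambda n^2(\sqrt n+\lambda)$ in total. Altogether, $\tau=O(n^{5/2}\log n)$.

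*Bounding $\Phi$.* We use the argument of Goodman (1959) that graphs of density above $1/2$ have many triangles. Let $f_i=\sum_ju_{ij}$. Since $ab\ge a+b-1$ for $a,b\in[0,1]$, the Cauchy–Schwarz inequality gives
$$\tau\ \ge\ \sum_{i,j}u_{ij}(f_i+f_j-n)\ =\ 2\sum_if_i^2-n\Phi\ \ge\ \frac{2\Phi}{n}\Bigl(\Phi-\frac{n^2}2\Bigr).$$
If $\Phi\ge n^2/2$, then $2\Phi/n\ge n$. In either case,
$$\Phi\le n^2/2+\tau/n=n^2/2+O(n^{3/2}\log n).$$

*Returning to $M$.* By Lemma 1(c), the probability that $\pi_\eta$ produces $w$ has lower limit at least $2^{-\Phi}$. By Cramer's rule, this probability is, for small $\eta$, a rational function of $\eta$ whose degree and coefficient bit lengths are polynomial. An $\eta$ of polynomial bit length thus brings it within any fixed factor greater than 1 of its limit. Finally, $D$ is obtained from strongly connected components, there are at most $n^2|D|$ highways per iteration, and lengths can be compared exactly by multiplying rational probabilities. The running time is therefore polynomial. □

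Values never exceed 1, so Theorems 1 and 4 show that, unless P = NP, the best polynomial-time approximation factor for deterministic MMQ is $2^{(1/2+o(1))n^2}$. For $n=2$, inequality (1) gives $\Phi\le2$, and the threshold is exactly 4.

## Examples

We examine two families of gridworlds. The first shows that the constant $2^{1-k}$ in Lemma 3 and Theorem 3 cannot be increased, even if the policy is chosen after the trace. It is a Galton board wrapped around a cylinder.

**Proposition 1.** *For every $k\ge2$, there is a deterministic $k$-steerable NMRDP with arbitrarily long traces $w$ such that $\mathrm{val}(M,w)=2^{(1-k)|w|}$.*

*Proof.* The states are pairs $(c,j)$ with $c\in\mathbb Z_k$ and $0\le j\le k-1$, and the initial state is $(0,0)$. For $j<k-1$, the state $(c,j)$ is unlabeled and has two actions: *stay* leads to $(c,j+1)$, and *shift* leads to $(c+1,j+1)$. The state $(c,k-1)$ has label $c$ and leads to $(c,0)$. From $(c,0)$, the next label is $c$ plus the number of shifts, so the process is $k$-steerable. Label $c$ requires staying at every step, and label $c-1$ requires shifting at every step.

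Consider the trace $0,-1,-1,-2,-2,\ldots,-(k-1),-(k-1),0$ of length $2k$. Its unique run plays each action once at each of the $k(k-1)$ unlabeled states and returns to $(0,0)$. A Markovian policy thus produces its $r$th power $w$ with probability at most $4^{-rk(k-1)}=2^{(1-k)|w|}$. Fair coins attain this bound. □

The second family concerns traces that are not enforceable. One might hope that Markovian policies always retain a fraction, depending only on $n$, of the probability achievable with memory. This fails already for $n=2$.

**Proposition 2.** *For every $m\ge2$, there is an NMRDP with $O(m^2)$ states in which $\mathrm{val}(M,\mathsf{ab})$ is an $O(\log m/m)$ fraction of the probability achievable with memory.*

*Proof.* Take an $m\times m$ grid of unlabeled states with actions *right* and *down*, and let $c=1/\sum_{i=1}^m m^i$. The initial state leads to $(i,1)$ with probability $cm^i$. Moving right from $(i,m)$ reaches the state labeled $\mathsf a$ with probability $m^{-i}$. That state leads to $(1,j)$ with probability $cm^j$. Moving down from $(m,j)$ reaches the state labeled $\mathsf b$ with probability $m^{-j}$. All remaining probability goes to an unlabeled sink. Moving right until $\mathsf a$ appears and then down produces $\mathsf{ab}$ with probability $(cm)^2$.

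Under a Markovian policy, let $\alpha_i$ and $\beta_j$ be the probabilities of crossing row $i$ and column $j$ without turning. A turn costs a factor of at least $m$ at the exit, so the success probability is at most $c^2(1+\sum_i\alpha_i)(1+\sum_j\beta_j)$.

Suppose that $p$ of the $\alpha_i$ and $q$ of the $\beta_j$ are at least $1/m$. Each cell shared by these rows and columns contributes at most $1/4$ to their product. Hence $m^{-(p+q)}\le4^{-pq}$, which gives $\min\{p,q\}\le\log m$. One of the two sums is thus at most $1+\log m$, and the success probability is at most $c^2(2+\log m)(m+1)$. □

## Conclusion

Randomization lets a Markovian agent answer any enforceable membership query of length $n$ in $2^{O(n^2)}$ expected attempts, however large the environment is, and this order is necessary. We determined the leading constant for deterministic environments and the exact rate for steerable ones. For general stochastic environments, our results place the constant between $1/2$ and $1$ without determining it. We also do not know whether $4^{-\lfloor n^2/4\rfloor}$ is the exact deterministic worst case for large $n$, or whether an environment-independent bound survives when memory guarantees only a fixed success probability below 1.

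## References

Abboud, A.; and Bodwin, G. 2018. Reachability preservers: New extremal bounds and approximation algorithms. In *SODA*.

Angluin, D. 1987. Learning regular sets from queries and counterexamples. *Information and Computation*, 75(2): 87–106.

Asadi, A.; Chatterjee, K.; Saona, R.; and Shafiee, A. 2024. Limit-sure reachability for small memory policies in POMDPs is NP-complete. *arXiv:2412.00941*.

Bodwin, G.; Hoppenworth, G.; and Trabelsi, O. 2023. Bridge girth: A unifying notion in network design. In *FOCS*.

Coppersmith, D.; and Elkin, M. 2006. Sparse sourcewise and pairwise distance preservers. *SIAM Journal on Discrete Mathematics*, 20(2).

de Alfaro, L. 1997. *Formal Verification of Probabilistic Systems*. Ph.D. thesis, Stanford University.

Etessami, K.; Kwiatkowska, M.; Vardi, M. Y.; and Yannakakis, M. 2008. Multi-objective model checking of Markov decision processes. *Logical Methods in Computer Science*, 4(4).

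Fomin, S. 2001. Loop-erased walks and total positivity. *Transactions of the American Mathematical Society*, 353(9).

Fortune, S.; Hopcroft, J.; and Wyllie, J. 1980. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10(2): 111–121.

Gaon, M.; and Brafman, R. 2020. Reinforcement learning with non-Markovian rewards. In *AAAI*, 3980–3987.

Goodman, A. W. 1959. On sets of acquaintances and strangers at any party. *American Mathematical Monthly*, 66(9).

Kakutani, S. 1941. A generalization of Brouwer's fixed point theorem. *Duke Mathematical Journal*, 8(3).

Klee, V. L. 1951. On certain intersection properties of convex sets. *Canadian Journal of Mathematics*, 3.

Knaster, B.; Kuratowski, C.; and Mazurkiewicz, S. 1929. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fundamenta Mathematicae*, 14.

Rens, G.; and Raskin, J.-F. 2020. Learning non-Markovian reward models in MDPs. *arXiv:2001.09293*.

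Singh, S. P.; Jaakkola, T.; and Jordan, M. I. 1994. Learning without state-estimation in partially observable Markovian decision processes. In *ICML*.

Topper, N.; Atia, G.; Trivedi, A.; and Velasquez, A. 2022. Active grammatical inference for non-Markovian planning. In *ICAPS*.

Vlassis, N.; Littman, M. L.; and Barber, D. 2012. On the computational complexity of stochastic controller optimization in POMDPs. *ACM Transactions on Computation Theory*, 4(4).

Xu, Z.; Wu, B.; Ojha, A.; Neider, D.; and Topcu, U. 2021. Active finite reward automaton inference and reinforcement learning using queries and counterexamples. In *CD-MAKE*, 115–135.
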